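# AVERAGE WIDTH OPTIMALITY AMONG ALL SIMULTANEOUS CONFIDENCE BANDS

Claude

*Autonomous unpublished manuscript*

We consider simultaneous confidence bands for a multilinear regression function, with no restriction on their form, and measure them by expected average width with respect to a probability measure μ. For every log-concave μ, in particular the uniform distribution on any convex region, we find the least attainable width, with its exact constant, as the effective number of regressors grows. The answer depends on μ only through its second moments. One explicit hyperbolic band attains it simultaneously over a large family of submodels. The same formula holds up to constant factors for all designs and sample sizes.

*AMS subject classifications.* 62J15, 62C20, 52A23.

*Key words and phrases.* Simultaneous confidence bands, multilinear regression, log-concave measures, least favorable priors.

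## 1. Introduction.

Bohrer (1973) proved that, at high confidence levels, the hyperbolic bounds of Scheffé (1953) minimize average width over an ellipsoid matched to the design. Naiman (1984) showed that this conclusion depends on the region and its weighting. Many other bounds are optimal for suitable measures, and Scheffé-type bounds are not optimal for Lebesgue measure on a long interval. He left open the problem of finding the optimal bound for a given measure. Both authors compared only bounds centered at the least squares fit and having a fixed shape. We remove this restriction and solve the problem asymptotically for every convex region.

Suppose $\mathbf Y=A\beta+\mathbf e$, where $A$ is a known $n\times k$ matrix of rank $k$, $\mathbf e\sim N(0,\sigma^2I_n)$, σ is unknown, and $\nu=n-k\ge1$. After a linear change of coordinates the data are independent vectors

$$b\sim N(\beta,\sigma^2I_k),\qquad r\sim N(0,\sigma^2I_\nu),$$

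and we put $S^2=|r|^2/\nu$. Fix $\alpha\in(0,1)$. A *band* over $X\subseteq R^k$ is a pair $L(x)\le U(x)$ of jointly measurable functions of $x$ and the data such that

$$P_{\beta,\sigma}\{L(x)\le x'\beta\le U(x),\text{ all }x\in X\}\ge1-\alpha\quad\text{for all }\beta\in R^k,\ \sigma>0.\tag{1.1}$$

For a probability measure μ on $X$, its average half-width is $\ell=\frac12\int(U-L)\,d\mu$. The bounds of Bohrer and Naiman, which we call *classical*, have the form

$$x'b\pm S\phi(x).\tag{1.2}$$

Let $M=\int xx'\mu(dx)$ be finite and nonsingular. By a rotation we take it to be diagonal, with entries $\lambda_1\ge\dots\ge\lambda_k$. In the original coordinates these are the eigenvalues of $(A'A)^{-1}\int xx'\mu(dx)$. Define

$$D^2=\min\Big\{\sum\lambda_i/w_i:\ w_i>0,\ \ \sum w_i^2+\nu^{-1}\Big(\sum w_i\Big)^2=1\Big\},\tag{1.3}$$

$$c_\alpha=2^{1/4}E(Z_1+z_\alpha)_+^{1/2},\tag{1.4}$$

where $Z_1$ is standard normal with upper α point $z_\alpha$. For example, $c_{.05}\approx1.44$. Put $d=\sum(\lambda_i/\lambda_1)^{2/3}\le k$, the effective number of regressors. Limits refer to sequences of problems, and our basic assumption is

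$$d\to\infty,\qquad \nu/(k^{2/3}+k/d)\to\infty.\tag{1.5}$$

The second condition follows from the first if $n/k$ stays bounded away from one.

We call μ log-concave if it has a log-concave density on some affine subspace. This includes uniform and truncated normal distributions on convex regions, with or without an intercept in the model. The main result (Theorem 4.1) states that for such μ, under (1.5), every band satisfies

$$E_{\beta,\sigma}\,\ell\ \ge\ (c_\alpha-o(1))\,\sigma D$$

at every parameter value. Conversely, let Θ be any union of $N$ affine subspaces of dimension at most $p$, with $p+\log N=o(d^{1/2})$. Then one explicit hyperbolic band attains this value at all $\beta\in\Theta$. It satisfies (1.1) in finite samples, whether or not $\beta\in\Theta$.

When $\nu/k\to\infty$ the optimal width is thus $c_\alpha\sigma(\sum\lambda_i^{2/3})^{3/4}$ to first order. A ball, a cube and a simplex with the same second moments have the same answer, although the classical optimum distinguishes the cube from the ball.

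The criterion of expected size at a given parameter value is due to Pratt (1961). See Brown, Casella and Hwang (1995) for volume, and Armstrong and Kolesár (2018) for a single regression functional. The closest earlier results concern confidence balls. Li (1989) showed that their radius can be of order $k^{1/4}$ and no smaller, and this was developed by Beran and Dümbgen (1998), Baraud (2004), and Cai and Low (2006). Our construction follows their idea of estimating the loss, with weights as in the quadratic tests of Ermakov (1990). Choi and Reimherr (2018) chose the axes of a classical ellipsoid to minimize average squared width. Genovese and Wasserman (2008) give lower bounds for maximal width.

Lower bounds on radius or maximal width do not give the bound above, since a convex set can have large diameter and small average width. The main step here is to use a linear image of μ itself as a prior for β. We show that the data cannot distinguish this prior from a normal one, while the posterior retains the shape of μ. The proof uses recent inequalities of Chen and Klartag (2026) and Letwin (2026).

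Section 2 constructs the band, and Section 3 gives the two results on priors. Optimality is proved in Section 4, and examples follow in Section 5. Section 6 solves Naiman's problem asymptotically within the class (1.2) and compares the two optima. When (1.5) fails we determine the optimum among all bands only up to constant factors (Theorem 4.2).

Throughout, $Z$ is a standard normal vector, $\|\cdot\|$ and $\|\cdot\|_2$ are the operator and Hilbert–Schmidt norms, and $h_K(x)=\sup_{u\in K}x'u$.

## 2. A hyperbolic band with random radius.

Log-concavity is not needed in this section. Let $w$ attain the minimum in (1.3), and set

$$t=\nu^{-1}\sum w_i,\qquad\gamma_i=w_i+t,\qquad W=\operatorname{diag}(w_i),\qquad\Gamma=\operatorname{diag}(\gamma_i).$$

Write $|u|_W^2=u'Wu$. The constraint in (1.3) reads

$$\sum w_i^2+\nu t^2=\sum w_i\gamma_i=1.\tag{2.1}$$

**LEMMA 2.1.** *We have $\lambda_i=D^2w_i^2\gamma_i$. With $D_1=(\sum\lambda_i^{2/3})^{3/4}$ and $D_2=\nu^{-1/4}\sum\lambda_i^{1/2}$,*

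$$\max(D_1,D_2)\le D\le D_1+D_2.\tag{2.2}$$

*Also $w_1=\max w_i\le d^{-1/2}$ and $t\le\nu^{-1/2}$. Under (1.5),*

$$\operatorname{tr}\Gamma^3\to0,\qquad\gamma_1(1+\|\Gamma\|_2)\to0.\tag{2.3}$$

**PROOF.** The Lagrange condition makes $\lambda_i/w_i^2$ proportional to $\gamma_i$. Multiplying by $w_i$ and summing identifies the factor as $D^2$. Hölder's inequality gives

$$\sum\lambda_i^{2/3}\le D^{4/3}\Big(\sum w_i^2\Big)^{1/3},\qquad\sum\lambda_i^{1/2}\le D\Big(\sum w_i\Big)^{1/2}.$$

By (2.1), $\sum w_i^2\le1$ and $t\le\nu^{-1/2}$, so the first half of (2.2) follows. For the second half,

$$D=\sum(\lambda_i\gamma_i)^{1/2}\le\sum(\lambda_iw_i)^{1/2}+t^{1/2}\sum\lambda_i^{1/2}\le D_1+D_2.$$

The $w_i$ are ordered like the $\lambda_i$, and $w_1^3\le\lambda_1/D_1^2=d^{-3/2}$. Finally, $\operatorname{tr}\Gamma^3\le4(w_1+k\nu^{-3/2})$, $\gamma_1\le d^{-1/2}+\nu^{-1/2}$ and $\|\Gamma\|_2\le1+(k/\nu)^{1/2}$. These give (2.3). □

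Let $\Theta=\Theta_1\cup\dots\cup\Theta_N$, where each $\Theta_j$ is an affine subspace of dimension at most $p$. Let $\tilde\beta$ be a point of Θ nearest to $b$ in $|\cdot|_W$, with ties broken by index. For $0<\delta<\alpha$, let $q$ be the upper $\alpha-\delta$ point of the pivot

$$\operatorname{tr}W-|b-\beta|_W^2/S^2.$$

Let $a^2$ be $w_1(p+1)$ times the upper $\delta/N$ point of $F_{p+1,\nu}$. Our band is

$$x'\tilde\beta\pm R\,(x'W^{-1}x)^{1/2},\qquad R=2aS+\big\{|b-\tilde\beta|_W^2+(q-\operatorname{tr}W)S^2\big\}_+^{1/2}.\tag{2.4}$$

**LEMMA 2.2.** *The band (2.4) satisfies (1.1) with $X=R^k$, and $\ell\le RD$.*

**PROOF.** Write $b=\beta+\sigma Z$ and $\rho=|\beta-\tilde\beta|_W$. Let $\Pi_j$ be the orthogonal projection onto the span of $W(\beta-\Theta_j)$, which has dimension at most $p+1$. Then

$$|\sigma Z'W(\beta-\tilde\beta)|\le w_1^{1/2}\rho\max_j\sigma|\Pi_jZ|\le aS\rho,$$

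except on an event of probability at most δ. Also $|b-\beta|_W^2\ge(\operatorname{tr}W-q)S^2$, except on an event of probability $\alpha-\delta$. Outside these two events,

$$|b-\tilde\beta|_W^2+(q-\operatorname{tr}W)S^2\ge\rho^2-2aS\rho.$$

If $\rho>2aS$, the right side is at least $(\rho-2aS)^2$. Hence $\rho\le R$, and the Cauchy–Schwarz inequality gives coverage at every $x$. The last assertion follows from $\int x'W^{-1}x\,\mu(dx)=D^2$. □

**LEMMA 2.3.** *Assume (1.5) and $p+\log N=o(d^{1/2})$, and take $\delta=\alpha/(2d)$. Then $E_{\beta,\sigma}R\le(c_\alpha+o(1))\sigma$, uniformly in $\beta\in\Theta$ and $\sigma>0$.*

**PROOF.** Put $u=\log(2N/\delta)$, so that $u=o(d^{1/2})=o(\nu)$. By Lemma 1 of Laurent and Massart (2000), each of the inequalities

$$\chi^2_{p+1}\le2(p+1)+3u,\qquad\chi^2_\nu/\nu\ge1-2(u/\nu)^{1/2}$$

fails with probability at most $e^{-u}$. Thus $a^2=O\{(p+1+u)d^{-1/2}\}\to0$.

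Next define

$$H=\sigma^{-2}\{|b-\beta|_W^2-S^2\operatorname{tr}W\}=\sum_iw_i(Z_i^2-1)-t\sum_j(r_j^2/\sigma^2-1).\tag{2.5}$$

By (2.1), $H$ has mean 0 and variance 2. Its coefficients tend uniformly to zero, so it converges in law to $N(0,2)$. Since $S/\sigma\to1$ in probability and $\delta\to0$, it follows that $q\to2^{1/2}z_\alpha$.

If $\beta\in\Theta$ then $|b-\tilde\beta|_W\le|b-\beta|_W$, and so

$$R/\sigma\le2aS/\sigma+(H+qS^2/\sigma^2)_+^{1/2}.$$

The law of the right side is free of $(\beta,\sigma)$, and its second moment is bounded. Its mean therefore tends to $c_\alpha$. □

## 3. Two general results on log-concave priors.

Call a law *regular* if it has a density $e^{-g}$ on a bounded open convex set, where $g$ is smooth and convex and is bounded together with each of its derivatives. Any log-concave vector can be approximated in $L^2$ by regular ones: add a small independent normal vector and condition on a large ball.

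We use the following known result.

**LEMMA 3.1.** *Let θ be regular, with mean $m$ and covariance matrix Σ. There is a bounded function $\tau=\tau(\theta)$, with values in the positive definite symmetric matrices, such that the following hold for smooth $f$ on $R^k$.*

(a) $E[(\theta-m)f(\theta)]=E[\tau\nabla f]$.

(b) $\operatorname{Var}f(\theta)\le E[\nabla f'\tau\nabla f]$.

(c) $E\operatorname{tr}(B\tau B\tau)\le2\operatorname{tr}(B\Sigma B\Sigma)$ *for positive definite $B$.*

(d) $\operatorname{Var}\{(\theta-m)'B(\theta-m)\}\le8\operatorname{tr}(B\Sigma B\Sigma)$ *for symmetric $B$.*

Here τ is the Hessian of the potential of the moment map. For (a) and (b) see Fathi (2019) and Klartag (2014), or equations (23) and (7) of Chen and Klartag (2026). The last authors proved (c) and (d) for $B=\Sigma^{-1}$, and Letwin (2026) proved the general case.

We record two consequences. By (b), (c) and smoothing, a function $f$ with Lipschitz constant $c$ satisfies

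$$\operatorname{Var}f(\theta)\le c^2E\|\tau\|_2\le2^{1/2}c^2\|\Sigma\|_2.\tag{3.1}$$

Next let $\xi=\Sigma^{-1/2}(\theta-m)$ and $B=E[(u'\xi)\xi\xi']$. Then $\|B\|_2^2=\operatorname{Cov}(u'\xi,\xi'B\xi)$, so (d) gives, as in Letwin's paper,

$$\|E[(u'\xi)\xi\xi']\|_2^2\le8|u|^2.\tag{3.2}$$

Now let θ have a regular law π with mean zero and covariance Σ, and observe $Y=\theta+Z$ with $Z$ independent of θ. The posterior $\pi_y$ is proportional to $\exp(y'\theta-|\theta|^2/2)\pi(d\theta)$, and is again regular. Let $\Omega(y)$ be its covariance matrix, and put

$$e(y)=\|\Omega(y)-\Sigma(I+\Sigma)^{-1}\|_2.$$

The next two lemmas concern sequences of such priors, in arbitrary dimensions. The first is proved in Appendix 1.

**LEMMA 3.2.** *If $\operatorname{tr}\Sigma^3\to0$, then the total variation distance between the law of $Y$ and $N(0,I+\Sigma)$ tends to zero, and $e(Y)\to0$ in probability.*

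Let $\Delta(\pi,\pi^*)$ be the supremum of $|\int f\,d\pi-\int f\,d\pi^*|$ over functions $f:R^k\to[0,1]$ that are 1-Lipschitz for $|\cdot|_W$. Smooth $f$ suffice. Recall that $\|W\|_2\le1$.

**LEMMA 3.3.** *If $\operatorname{tr}\Sigma^3\to0$ and $(\|\Sigma\|+w_1)(1+\|\Sigma\|_2)\to0$, then $E\Delta(\pi_Y,\pi)\to0$.*

The proof combines Lemma 3.1 with the Gaussian rotation of Maurey and Pisier. Transport between exponential tilts of a log-concave law also underlies Klartag and Lehec (2025b).

**PROOF.** We may assume $\Sigma\le I$. Let $G,G^*$ be independent $N(0,I+\Sigma)$ vectors.

The negative log density of $\pi_y$ has Hessian at least $I$, so $\Omega(y)\le I$ by the Brascamp–Lieb inequality. The derivative of Ω in direction $v$ is $E_y[(v'\theta^\circ)\theta^\circ\theta^{\circ\prime}]$, where $\theta^\circ$ is θ minus its posterior mean. By (3.2), its Hilbert–Schmidt norm is at most $8^{1/2}\|\Omega(y)\|^{3/2}|v|$. Thus $e$ is $8^{1/2}$-Lipschitz. Lemma 3.2 gives $e(G)\to0$ in probability, and Gaussian concentration then bounds its fourth moment. Hence $\eta^2=Ee(G)^2\to0$.

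Put

$$J(y,v)=\sup_f|\operatorname{Cov}_y(f(\theta),v'\theta)|,$$

the supremum being over the smooth functions in the definition of Δ. This function is lower semicontinuous. Since $|W^{-1/2}\nabla f|\le1$, Lemma 3.1(a) applied to $\pi_y$ gives $J(y,v)^2\le E_y[v'\tau W\tau v]$. Moreover,

$$\operatorname{tr}(\tau W\tau)=\operatorname{tr}(\tau^{1/2}W\tau^{1/2}\,\tau)\le\{\operatorname{tr}(W\tau W\tau)\operatorname{tr}\tau^2\}^{1/2}.$$

Apply Lemma 3.1(c) with $B=W$ and with $B=I$. For each fixed $y$ we obtain

$$EJ(y,G^*)^2\le4\|W^{1/2}\Omega(y)W^{1/2}\|_2\,\|\Omega(y)\|_2\le4\{\|\Sigma\|+w_1e(y)\}\{\|\Sigma\|_2+e(y)\}.$$

Therefore

$$EJ(G,G^*)^2\le4(\|\Sigma\|+w_1\eta)(\|\Sigma\|_2+\eta)\to0.$$

Let $y(u)=G\cos u+G^*\sin u$. For each $u$, the pair $(y(u),\dot y(u))$ has the law of $(G,G^*)$, and

$$\frac d{du}\int f\,d\pi_{y(u)}=\operatorname{Cov}_{y(u)}(f(\theta),\dot y(u)'\theta).$$

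Integrating over a quarter turn gives $E\Delta(\pi_G,\pi_{G^*})\le2EJ(G,G^*)\to0$.

Since $\Delta\le1$, Lemma 3.2 allows us to replace $G,G^*$ by independent copies $Y,Y^*$ of $Y$. Finally $\pi=E\pi_{Y^*}$, and Δ is convex in each argument. Thus $E\Delta(\pi_Y,\pi)\le E\Delta(\pi_Y,\pi_{Y^*})\to0$. □

## 4. Optimality over convex regions.

We can now prove the main result.

**THEOREM 4.1.** *Suppose μ is log-concave and (1.5) holds.*

(a) *For any sequence of bands and any sequence of parameter values,*

$$\liminf\frac{E_{\beta,\sigma}\,\ell}{\sigma D}\ge c_\alpha.$$

(b) *If $p+\log N=o(d^{1/2})$, the band (2.4) with $\delta=\alpha/(2d)$ satisfies*

$$\frac{E_{\beta,\sigma}\,\ell}{\sigma D}\to c_\alpha\quad\text{uniformly in }\beta\in\Theta,\ \sigma>0.$$

**PROOF.** Part (b) follows from (a) and Lemmas 2.2 and 2.3. For (a), translating and rescaling the band reduces the problem to $(\beta,\sigma)=(0,1)$. Denote the corresponding law of the data by $P_0$. Fix $0<\varepsilon<1/4$.

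*Step 1. Reduction to a convex set.* Let $x$ have law μ and mean $\bar x$, and put

$$V_0=D^{-1}W^{-1/2}(x-\bar x),\qquad v=D^{-1}W^{-1/2}\bar x.$$

By Lemma 2.1, $\operatorname{Cov}V_0=W\Gamma-vv'$. In particular $vv'\le W\Gamma$, so $|v|\to0$, and $E|V_0|^2\to1$ by (2.1).

Given the data, let $C$ be the closed convex set of all β such that $L(x)\le x'\beta\le U(x)$ for μ-almost every $x$. Define

$$K=\{W^{1/2}\beta:\ \beta\in C,\ |\bar x'\beta|\le\varepsilon D\},\qquad\ell^\pm=\int h_K(\pm V_0)\,d\mu,$$

with $\ell^\pm=0$ when $K$ is empty. The graph of $K$ is measurable by Fubini's theorem, so $\ell^\pm$ are universally measurable functions of the data. They are nonnegative because $V_0$ has mean zero.

If $K$ is nonempty, consideration of a countable dense subset shows that, for μ-almost every $x$,

$$U(x)\ge D\{h_K(V_0)-\varepsilon\},\qquad-L(x)\ge D\{h_K(-V_0)-\varepsilon\}.$$

In all cases, therefore,

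$$\ell/D\ge\tfrac12(\ell^++\ell^-)-\varepsilon.\tag{4.1}$$

*Step 2. The prior.* The matrix $\operatorname{Cov}(W^{-1/2}V_0)$ differs from Γ by a matrix of rank at most one and norm at most $\gamma_1$. In each problem choose a centered regular vector $V$ so close to $V_0$ that

$$E|V-V_0|^2\to0,\qquad\|\operatorname{Cov}(W^{-1/2}V)-\Gamma\|_2\le2\gamma_1.\tag{4.2}$$

Then $\|\operatorname{Cov}V\|_2\le3\gamma_1\to0$. By Lemma 3.1(d), $|V|^2\to1$ in probability. Also $v'V\to0$ in probability.

Fix $s>0$. Since $t\to0$, we may consider the prior

$$\beta=s^{1/2}W^{-1/2}V,\qquad\sigma^2=1-st.$$

Let $P_s^+$ be the resulting law of the data. By (2.3) and (4.2), Lemmas 3.2 and 3.3 apply to $\theta=\beta/\sigma$ and $Y=b/\sigma$.

The covariance matrix of $b$ differs from $(1-st)I+s\Gamma=I+sW$ by $o(1)$ in Hilbert–Schmidt norm. Lemma 3.2 therefore shows that $P_s^+$ is within $o(1)$ in total variation of

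$$P_s=N(0,I+sW)\otimes N(0,(1-st)I_\nu).\tag{4.3}$$

The residual $r$ is independent of $(V,b)$, and $V=\sigma s^{-1/2}W^{1/2}\theta$. Hence Lemma 3.3 has the following consequence. There is a function $\Delta'$ of the data, tending to zero in $P_s^+$-probability, such that

$$|E[f(V)\mid b,r]-Ef(V)|\le\Delta'\tag{4.4}$$

simultaneously for all $f:R^k\to[0,1]$ that are 1-Lipschitz in the Euclidean norm.

*Step 3. Coverage forces width.* Put

$$K_s=\{u:\ s^{1/2}u\in K,\ \ 1-\varepsilon\le|u|^2\le1+\varepsilon\}.$$

Under the prior, $\bar x'\beta/D=s^{1/2}v'V$. Integrating (1.1) thus gives $P(V\in K_s)\ge1-\alpha-o(1)$.

Fix $\kappa>0$. Since a posterior probability is at most one, the event

$$P(V\in K_s\mid b,r)\ge\kappa,\qquad\Delta'\le\varepsilon\kappa/2\tag{4.5}$$

has $P_s^+$-probability at least $1-\alpha-\kappa-o(1)$.

Fix data satisfying (4.5), so that $K_s$ is now a fixed set. Apply (4.4) to $f(u)=\{\varepsilon-\operatorname{dist}(u,K_s)\}_+$. This shows that the ε-neighborhood of $K_s$ has prior probability at least $\kappa/2$.

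The function $h=h_{K_s}$ is 2-Lipschitz, and $h(u)\ge|u|^2\ge1-\varepsilon$ on $K_s$. Hence $h\ge1-3\varepsilon$ on that neighborhood. By (3.1), the prior variance of $h(V)$ is at most $17\gamma_1$. Chebyshev's inequality now gives

$$Eh(V_0)\ge1-3\varepsilon-(34\gamma_1/\kappa)^{1/2}-2E|V-V_0|.$$

The right side does not depend on the data and eventually exceeds $1-4\varepsilon$. Since $\ell^+\ge s^{1/2}Eh(V_0)$ and κ is arbitrary, we conclude, using (4.3), that

$$\liminf P_s\{\ell^+\ge(1-4\varepsilon)s^{1/2}\}\ge1-\alpha.\tag{4.6}$$

*Step 4. Return to $P_0$.* Let $e_1,\dots,e_n$ list the numbers $sw_i$, followed by ν copies of $-st$. Then $\sum e_i^2=s^2$ and $\max|e_i|\to0$. Writing $z=(b,r)$, we have under $P_0$

$$\log\frac{dP_s}{dP_0}=\frac12\sum\Big\{\frac{e_iz_i^2}{1+e_i}-\log(1+e_i)\Big\}=\frac s2H-\frac{s^2}4+o_P(1),$$

with $H$ as in (2.5). The limiting testing problem is $N(0,1)$ against $N(s/\sqrt2,1)$. By the Neyman–Pearson lemma, (4.6) implies

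$$\liminf P_0\{\ell^+\ge(1-4\varepsilon)s^{1/2}\}\ge\Phi(z_\alpha-s/\sqrt2).$$

The variable $\ell^+$ does not depend on $s$. Put $s=u^2$ and integrate over $u$. Fatou's lemma gives

$$\liminf E_0\ell^+\ge(1-4\varepsilon)\int_0^\infty\Phi(z_\alpha-u^2/\sqrt2)\,du=(1-4\varepsilon)c_\alpha.$$

Replacing $V,V_0$ by $-V,-V_0$ in Steps 2–4 gives the same bound for $\ell^-$. Substitute both bounds in (4.1) and let $\varepsilon\to0$. □

Without (1.5), $D$ still gives the right order. Let $\ell^*$ be the infimum of $E_{\beta,\sigma}\ell/\sigma$ over all bands. It does not depend on $(\beta,\sigma)$. The following result is proved in Appendix 2.

**THEOREM 4.2.** *There are positive constants $c$ and $C$, depending only on α, such that $cD\le\ell^*\le CD$ for every $k\ge1$, every $\nu\ge1$ and every log-concave μ.*

## 5. Examples.

(i) *Matched designs.* Suppose μ is uniform on a convex region and $A'A$ is proportional to its moment matrix, so that $M=\lambda I$. Bohrer's setting is the case of a centered ellipsoid. Here $d=k$ and

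$$D=k\lambda^{1/2}(k^{-1}+\nu^{-1})^{1/4}.$$

Let $k\to\infty$ and $\nu/k^{2/3}\to\infty$. By Lemma 3.1(d) and approximation, $\int|x|\,d\mu\sim(k\lambda)^{1/2}$, so Scheffé's band has $E\ell\sim\sigma k\lambda^{1/2}$. The ratio of the optimal width to Scheffé's is therefore asymptotic to

$$c_\alpha(k^{-1}+\nu^{-1})^{1/4},$$

whatever the region. One band attains this ratio at every β having at most $p$ nonzero coordinates in a prescribed basis, provided $p\log k=o(k^{1/2})$.

(ii) *Decaying eigenvalues.* Let μ be log-concave with $\lambda_i=i^{-2\rho}$, and let $k\to\infty$ and $\nu/k\to\infty$. Then $D\sim D_1$, because $(\sum w_i)^2\le k\sum w_i^2$. Theorem 4.1 gives

$$\ell^*\sim c_\alpha(1-4\rho/3)^{-3/4}k^{3/4-\rho}\quad(0\le\rho<3/4),\qquad\ell^*\sim c_\alpha(\log k)^{3/4}\quad(\rho=3/4).$$

For $\rho>3/4$, Theorem 4.2 shows that $\ell^*$ stays bounded, as does the average width of pointwise intervals. By Section 6, the classical optimum diverges for all $\rho\le1$.

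(iii) *A discrete region.* Log-concavity cannot simply be omitted. If μ is uniform on the coordinate vectors and $\nu\ge k$, then $D\ge k^{1/4}$. But Bonferroni intervals have half-width of order $(\log k)^{1/2}$.

## 6. Suboptimality of classical bounds.

Let $\ell^{\rm cl}$ be the infimum of $\int\phi\,d\mu$ over bounds (1.2) satisfying (1.1). Let $\tilde\mu$ be the law of $x$ multiplied by an independent random sign. Define Fernique's functional

$$T=\max Ex'Z,$$

the maximum being over couplings of $x\sim\tilde\mu$ with $Z\sim N(0,I_k)$. By Brenier (1991) it is attained by $x=\nabla\psi(Z)$, where ψ is convex and unique up to a constant, and hence even. Write $\omega=(\operatorname{tr}M)^{1/2}$.

**LEMMA 6.1.** *Let $0<\kappa<1$.*

(a) *If $K$ is closed and $P(Z\in K)\ge\kappa$, then $\int h_K\,d\tilde\mu\ge T-C_\kappa\omega$.*

(b) *The symmetric convex set $K=\{\psi\le E\psi(Z)+\kappa^{-1/2}\omega\}$ satisfies $P(Z\in K)\ge1-\kappa$ and $\int h_K\,d\mu\le T+\kappa^{-1/2}\omega$.*

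(c) *If μ is log-concave, then $c(\sum\lambda_i^{1/2}-\omega)\le T\le\sum\lambda_i^{1/2}$ for an absolute constant $c>0$.*

**PROOF.** For (a), use $h_K(x)\ge x'Z-|x|\operatorname{dist}(Z,K)$. The distance has variance at most one and vanishes with probability at least κ. Its second moment is therefore at most $1+1/\kappa$.

For (b), the Gaussian Poincaré inequality gives $\operatorname{Var}\psi(Z)\le\omega^2$, and hence the probability bound. If $\psi^*$ is the convex conjugate of ψ, then $h_K\le\psi^*+E\psi(Z)+\kappa^{-1/2}\omega$. Integrate, using $\int\psi^*d\tilde\mu+E\psi(Z)=T$.

The upper bound in (c) follows from the Cauchy–Schwarz inequality. For the lower bound, let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of $(\operatorname{Cov}\mu)^{1/2}$, and let $\xi_i$ be the corresponding standardized principal components. Transform each $\xi_i$, through its conditional distribution function given its predecessors, to a standard normal variable $Z_i$. The $Z_i$ are independent.

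For an increasing quantile map $g$ we have $Eg(Z_1)Z_1=Eg'(Z_1)\ge\exp E\log g'(Z_1)$. Hence

$$E\xi_iZ_i\ge\exp\{\mathrm{Ent}(\xi_i\mid\xi_1,\dots,\xi_{i-1})-\mathrm{Ent}(Z_1)\},$$

where Ent denotes differential entropy. The slicing theorem of Klartag and Lehec (2025a), in the equivalent form of Bobkov and Madiman (2011), states that a standardized log-concave vector in $R^j$ has entropy at least $-Cj$. Jensen's inequality thus gives $\sum_{i\le j}E\xi_iZ_i\ge cj$ for every $j$.

Summation by parts yields $\sum s_iE\xi_iZ_i\ge c\sum s_i$. Multiplying both coupled vectors by a random sign shows that $T\ge c\sum s_i$. Finally, $M-\operatorname{Cov}\mu$ has rank at most one, so $\sum s_i\ge\sum\lambda_i^{1/2}-\omega$ by interlacing. □

**THEOREM 6.1.**

(a) *For arbitrary μ, if $\nu\to\infty$ and $T/\omega\to\infty$, then $\ell^{\rm cl}\sim T$.*

(b) *Under the hypotheses of Theorem 4.1(b), $\ell^*/\ell^{\rm cl}=O(d^{-1/4}+\nu^{-1/4})$. Moreover, there is a band with $E\ell\sim\sigma\ell^*$ uniformly on Θ and $E\ell\le(1+o(1))\sigma\ell^{\rm cl}$ uniformly on $R^k$.*

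**PROOF.** With $\sigma=1$, the coverage probability of (1.2) is $P(Z\in SK)$, where $K=\{z:|x'z|\le\phi(x),\text{ all }x\in X\}$. Fix $\varepsilon>0$, and recall that $S\to1$ in probability. Lemma 6.1(a), applied to $(1+\varepsilon)K$, gives $(1+\varepsilon)\int\phi\,d\mu\ge T-O(\omega)$. Conversely, take $K$ from Lemma 6.1(b) with $\kappa=\alpha/2$. The bound $\phi=(1+\varepsilon)h_K$ eventually satisfies (1.1). This proves (a).

For (b), note that $\omega\le d^{-1/2}\sum\lambda_i^{1/2}$ and $D_1\le d^{-1/4}\sum\lambda_i^{1/2}$. The first assertion follows from (a), Lemma 6.1(c) and (2.2). For the second, intersect the band (2.4) of level $1-\alpha+\varepsilon$ with an asymptotically optimal classical bound of level $1-\varepsilon$, replacing any empty interval by a point. The limit in (a) does not depend on the level, and $c_\alpha$ is continuous in α. It therefore suffices to let $\varepsilon\to0$ slowly. □

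For the uniform distribution on $[-\sqrt3,\sqrt3]^k$, the coordinatewise quantile coupling gives $T=k(3/\pi)^{1/2}$. For the ball with the same moment matrix, the radial coupling gives $T\sim k$. So the dependence on the region found by Naiman persists in high dimensions within the class (1.2). By Theorem 4.1, it disappears when all bands are allowed.

## APPENDIX 1

**Proof of Lemma 3.2.** We use the stochastic localization of Eldan (2013), with a trace potential as in Lee and Vempala (2017). Put $\varepsilon=\operatorname{tr}\Sigma^3<1$, and let $C$ denote absolute constants.

Observe $Y_u=u\theta+Z_u$ for $0\le u\le1$, where $Z_u$ is an independent Brownian motion. The posterior at time $u$ is proportional to $\exp(Y_u'\theta-u|\theta|^2/2)\pi(d\theta)$, and is regular. Its mean $m_u$ and covariance $\Omega_u$ satisfy the filtering equations

$$dY_u=m_u\,du+dB_u,\qquad dm_u=\Omega_u\,dB_u,\qquad d\Omega_u=\sum_l\Psi_l\,dB_{u,l}-\Omega_u^2\,du.$$

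Here $B$ is the innovation Brownian motion, and $(\Psi_l)_{ij}$ is the posterior third central moment with indices $i,j,l$. All coefficients are bounded, because π has bounded support.

At a fixed time choose an eigenbasis of $\Omega_u$, with eigenvalues $a_i$, and write $(\Psi_l)_{ij}=(a_ia_ja_l)^{1/2}\kappa_{ijl}$. The array κ is symmetric, and (3.2) gives $\sum_{j,l}\kappa_{ijl}^2\le8$ for each $i$. By the inequality of arithmetic and geometric means,

$$\sum_l\|\Psi_l\|_2^2=\sum a_ia_ja_l\kappa_{ijl}^2\le8\operatorname{tr}\Omega_u^3,\qquad\sum_l\operatorname{tr}(\Omega_u\Psi_l^2)=\sum a_i^2a_ja_l\kappa_{ijl}^2\le8\operatorname{tr}\Omega_u^4.\tag{A.1}$$

By Itô's formula the drift of $\operatorname{tr}\Omega_u^3$ is

$$3\sum_l\operatorname{tr}(\Omega_u\Psi_l^2)-3\operatorname{tr}\Omega_u^4\le21\operatorname{tr}\Omega_u^4.$$

Let ζ be the smaller of 1 and the first time that $\operatorname{tr}\Omega_u^3=1$. Before ζ we have $\operatorname{tr}\Omega_u^4\le\operatorname{tr}\Omega_u^3$. Gronwall's and Markov's inequalities give

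$$E\operatorname{tr}\Omega_{u\wedge\zeta}^3\le C\varepsilon,\qquad P(\zeta<1)\le C\varepsilon.\tag{A.2}$$

Put $\Sigma_u=\Sigma(I+u\Sigma)^{-1}$, so that $d\Sigma_u=-\Sigma_u^2\,du$. Since

$$\operatorname{tr}\{(\Omega_u-\Sigma_u)(\Omega_u^2-\Sigma_u^2)\}=\operatorname{tr}\{(\Omega_u-\Sigma_u)^2(\Omega_u+\Sigma_u)\}\ge0,$$

the drift of $\|\Omega_u-\Sigma_u\|_2^2$ is at most $\sum_l\|\Psi_l\|_2^2$. By (A.1) and (A.2),

$$E\|\Omega_{u\wedge\zeta}-\Sigma_{u\wedge\zeta}\|_2^2\le C\varepsilon.\tag{A.3}$$

Together with (A.2), this shows that $e(Y_1)\to0$ in probability.

Under the prior $N(0,\Sigma)$, the observed process would have drift $\Sigma_uY_u$. The difference $g_u=m_u-\Sigma_uY_u$ starts at zero and satisfies

$$dg_u=(\Omega_u-\Sigma_u)\,dB_u-\Sigma_ug_u\,du.$$

Hence (A.3) gives $E|g_{u\wedge\zeta}|^2\le C\varepsilon$.

Let $P$ and $P^*$ be the laws of the observed path under π and under $N(0,\Sigma)$. The time ζ is a stopping time of that path. By Girsanov's theorem, the relative entropy of $P$ with respect to $P^*$ on $\mathcal F_\zeta$ is $\frac12E\int_0^\zeta|g_u|^2du\le C\varepsilon$. For any event $F\in\mathcal F_1$, the event $F\cap\{\zeta=1\}$ belongs to $\mathcal F_\zeta$. Pinsker's inequality and (A.2) therefore give

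$$P(F)\le P^*(F)+C\varepsilon^{1/2}.$$

Under $P^*$ the vector $Y_1$ is $N(0,I+\Sigma)$, which completes the proof. □

## APPENDIX 2

**Proof of Theorem 4.2.** Constants here depend only on α, and we take $(\beta,\sigma)=(0,1)$.

For the upper bound use (2.4) with $\Theta=\{0\}$ and $\delta=\alpha/2$. The variables $1/S$ are tight uniformly in ν, and $EH^2=2$. Hence $a$ and $q$ are bounded above, so $ER\le C$. Lemma 2.2 gives $\ell^*\le CD$.

For the lower bound, first apply Pratt's argument at a fixed $x\ne0$. Coverage at $\beta=ux/|x|$ and the Neyman–Pearson lemma give

$$P_0\{L(x)\le u|x|\le U(x)\}\ge\Phi(z_\alpha-|u|).$$

Integration over $u$ yields $E_0\{U(x)-L(x)\}\ge c|x|$. For log-concave μ, Borell's moment inequality gives $\int|x|\,d\mu\ge c\omega$. Thus

$$\ell^*\ge c\omega.\tag{A.4}$$

Suppose that $\ell^*/D_1\to0$ along some sequence of problems. Since $D_1=d^{3/4}\lambda_1^{1/2}\le d^{3/4}\omega$, (A.4) forces $d\to\infty$. Replacing ν by $\max(\nu,k)$ cannot increase $\ell^*$, because extra residuals may be ignored. After this replacement (1.5) holds, and Theorem 4.1(a) with (2.2) gives a contradiction. Hence $\ell^*\ge cD_1$.

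Finally put $u=1/(2\nu^{1/2})$, and take the prior $\beta\sim N(0,uI)$, $\sigma^2=1-u$. The resulting law $P$ of the data satisfies

$$E_0(dP/dP_0)^2=(1-u^2)^{-\nu/2}\le2,$$

and the posterior is $N(ub,u(1-u)I)$.

Let $\kappa=(1-\alpha)/2$. With $P$-probability at least κ, the set of β covered μ-almost everywhere by the band has posterior probability at least κ. By the Cauchy–Schwarz inequality this event has $P_0$-probability at least $\kappa^2/2$. The quantity $\int h_K\,d\tilde\mu$ is unchanged by translations of $K$, so on this event Lemma 6.1(a) gives

$$\ell\ge\{u(1-u)\}^{1/2}(T-C\omega).$$

Combining this with (A.4) and Lemma 6.1(c), we obtain $\ell^*\ge c\nu^{-1/4}(T+\omega)\ge c'D_2$. The theorem now follows from (2.2). □

## REFERENCES

ARMSTRONG, T. B. and KOLESÁR, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

BARAUD, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32** 528–551.

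BERAN, R. and DÜMBGEN, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26** 1826–1856.

BOBKOV, S. and MADIMAN, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* **57** 4940–4954.

BOHRER, R. (1973). An optimality property of Scheffé bounds. *Ann. Statist.* **1** 766–772.

BRENIER, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* **44** 375–417.

BROWN, L. D., CASELLA, G. and HWANG, J. T. G. (1995). Optimal confidence sets, bioequivalence, and the limaçon of Pascal. *J. Amer. Statist. Assoc.* **90** 880–889.

CAI, T. T. and LOW, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* **34** 202–228.

CHEN, Y. and KLARTAG, B. (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

CHOI, H. and REIMHERR, M. (2018). A geometric approach to confidence regions and bands for functional parameters. *J. Roy. Statist. Soc. B* **80** 239–260.

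ELDAN, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** 532–569.

ERMAKOV, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35** 667–679.

FATHI, M. (2019). Stein kernels and moment maps. *Ann. Probab.* **47** 2172–2185.

GENOVESE, C. and WASSERMAN, L. (2008). Adaptive confidence bands. *Ann. Statist.* **36** 875–905.

KLARTAG, B. (2014). Logarithmically-concave moment measures I. *Lecture Notes in Math.* **2116** 231–260. Springer.

KLARTAG, B. and LEHEC, J. (2025a). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35**.

KLARTAG, B. and LEHEC, J. (2025b). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

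LEE, Y. T. and VEMPALA, S. (2017). Eldan's stochastic localization and the KLS hyperplane conjecture: an improved lower bound for expansion. *Proc. 58th IEEE Symp. Found. Comput. Sci.* 998–1007.

LETWIN, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

LI, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17** 1001–1008.

NAIMAN, D. Q. (1984). Average width optimality of simultaneous confidence bounds. *Ann. Statist.* **12** 1199–1214.

PRATT, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* **56** 549–567.

SCHEFFÉ, H. (1953). A method for judging all contrasts in the analysis of variance. *Biometrika* **40** 87–104.
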